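# Label-Free In Situ Learning and Mitigation of Sparse Pauli Noise from Two Copies of a Quantum Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the inverse noise model used in probabilistic error cancellation can be learned from the target circuit itself. The learner needs no labels, no calibration circuits, no classical simulation and no description of the gates. We assume Pauli–Lindblad noise with a known list of generators and total rate at most $b$, noiseless Pauli insertions, and two identically noisy registers with noiseless Bell preparation and measurement. Our objective is the purity of the mitigated circuit, averaged over random Pauli insertions and divided by the mitigation overhead. It is convex for every circuit, and every minimizer cancels the noise exactly. For circuits of Clifford gates, Pauli rotations and gates on a bounded number of qubits, stochastic gradient descent reaches diamond-norm error $\varepsilon$ in time polynomial in the circuit size, the number of generators, $1/\varepsilon$ and the overhead bound $\Gamma=e^{2b}$. The method tracks slowly drifting rates. It also gives a joint training algorithm that drives the gradient of the *noiseless* task loss to zero on average, even when the rates are unknown Lipschitz functions of the angles. The $\varepsilon^{-4}$ scaling of the method is optimal for the one-bit measurement it uses. When the circuit may end in an arbitrary unknown unitary, learners without quantum memory need exponentially many runs.

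## 1 Introduction

Probabilistic error cancellation (PEC) removes the bias that noise causes in a quantum circuit, provided the noise is known [2, 3]. This knowledge usually comes from other circuits. One either benchmarks gates in dedicated sequences [3, 5, 7] or replaces the target by Clifford circuits with computable outputs [8, 9, 10]. Both approaches assume that the noise measured there is also the noise of the target. The assumption can fail when error rates depend on rotation angles, on neighboring gates or on time.

Naved, Xie, Szpankowski and Grama [1] proposed learning the inverse noise on the target circuit, during the training of a parameterized quantum circuit (PQC). They treat the inverse rates $\sigma$ as trainable parameters and observe that inserting a Pauli gives an exact derivative in $\sigma$. They then run proximal stochastic gradient descent (SGD) on the task loss. This leaves open whether such training can be made to recover the noiseless circuit. The task loss need not be minimized at the true rates (Remark 3.2), and the convergence bound in [1] contains a term that does not decrease with the number of iterations.

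The difficulty is the lack of a reference. The ideal output of a deep non-Clifford circuit is generally out of classical reach, and its gates are only seen acting together. Even with a reference, some combinations of rates are unidentifiable and others are arbitrarily close to being so.

In this paper we keep the noise model and inverse model of [1], but change the objective and the measurement. The only reference we use is that the ideal gates are unitary.

**Main Contributions:** The noise is Pauli–Lindblad, with known generators and bounded total rate. The algorithms use noiseless Pauli insertions, two identical registers, and noiseless state preparation and measurement (Assumptions 3.1–3.4).

1. **A variational principle.** Averaged purity divided by overhead is convex in $\sigma$. Its minimizers are exactly the rates that no experiment on the circuit can distinguish from the true ones, and each of them cancels the noise (Theorem 3.1). One bit from a two-register run gives an unbiased gradient.
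2. **A stability theorem.** For Clifford gates, Pauli rotations and gates on a bounded number of qubits, a near-minimizer gives small diamond-norm error on the original circuit (Theorem 3.5). No randomness of the gates or conditioning assumption is needed. This is the main technical step.
3. **Learning and training guarantees.** For such circuits, SGD learns the inverse noise at a cost polynomial in the circuit size, the number of generators, $\Gamma$ and $1/\varepsilon$. It also tracks drift of sublinear total variation (Theorem 3.6). Joint training approaches stationarity for the noiseless loss when the rates are Lipschitz in the angles (Theorem 3.8).
4. **Lower bounds.** Our measurement requires $\Omega(\Gamma^4/\varepsilon^4)$ runs in the worst case. Without quantum memory, $\Omega(2^{n/3})$ runs are needed when the last gate is an arbitrary unknown $n$-qubit unitary (Theorem 4.1).

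Section 2 fixes the model. Section 3 gives the objective, the algorithm and its guarantees, and Section 4 gives the lower bounds. Sections 5 and 6 discuss earlier work and limitations. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Circuits

Let $N=2^n$, $\mathcal P=\{I,X,Y,Z\}^{\otimes n}$ and $\mathrm{Ad}_U(\rho)=U\rho U^\dagger$. A circuit is a sequence of unitaries $U_1,\dots,U_L$. In a PQC, $d$ of these are rotations $e^{-i\theta_jG_j/2}$ with $G_j\in\mathcal P$, and the others are fixed. We write $\bigcirc_{l=1}^Lf_l=f_L\circ\cdots\circ f_1$.

The *spread* of a gate $U$ is the largest number of Pauli strings in the expansion of $UPU^\dagger$, over $P\in\mathcal P$. It is $1$ for a Clifford gate, at most $2$ for a Pauli rotation of any weight, and at most $4^c$ for a gate on $c$ qubits.

### 2.2 Noise Model

There are $m\ge1$ noise generators, indexed by the disjoint union of sets $\mathcal K_1,\dots,\mathcal K_L$. Generator $k\in\mathcal K_l$ is a Pauli string $P_k\ne I$, of any weight, that acts after gate $l$. Strings within one $\mathcal K_l$ are distinct. For $t\in\mathbb R^m$ put

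$$\Lambda_l(t)=\exp\Big(\sum_{k\in\mathcal K_l}t_k(\mathrm{Ad}_{P_k}-\mathrm{id})\Big).$$

The noise after gate $l$ is the Pauli–Lindblad channel $\Lambda_l(\lambda)$, with unknown $\lambda\ge0$ [3].

We let $s\ge1$ bound the spread of those gates that have a noise generator somewhere before them and somewhere after them. The other gates are unrestricted.

A layer of parallel gates followed by a channel with crosstalk fits this model. List its gates one at a time, with $\mathcal K_l=\emptyset$ for all but the last. Paulis inserted between these gates can be moved to the two ends of the layer.

### 2.3 Noise-Mitigated Circuits

A *frame* $W\in\mathcal P^L$ specifies a Pauli string to insert after each gate. Frames are multiplied entrywise, ignoring phases. Define

$$\Phi_t^W=\bigcirc_{l=1}^L\ \mathrm{Ad}_{W_l}\circ\Lambda_l(t)\circ\mathrm{Ad}_{U_l},\tag{1}$$

and omit $W$ when it is trivial. The ideal circuit is $\Phi_0$, and the hardware runs $\Phi^W_\lambda$. The mitigated circuit with inverse rates $\sigma\ge0$ is $\Phi_{\lambda-\sigma}$.

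PEC inserts each $P_k$ independently with probability $(1-e^{-2\sigma_k})/2$. It multiplies the outcome by $-1$ for each insertion and by the overhead

$$\Gamma_\sigma=e^{2\|\sigma\|_1}.$$

For a $\pm1$-valued observable $\mathcal M$ and input $\rho$, the result has modulus $\Gamma_\sigma$ and mean $\mathrm{tr}(\mathcal M\Phi_{\lambda-\sigma}(\rho))$ [1, Lemma A.16]. We call this a *PEC shot*.

## 3 Label-Free Learning Framework

### 3.1 Problem Statement and Assumptions

The learner may run the whole circuit with frames of its choice, but may not remove or replace gates. It seeks $\sigma$ with small

$$\mathrm{err}(\sigma)=\|\Phi_{\lambda-\sigma}-\Phi_0\|_\diamond .$$

This quantity bounds the bias of PEC for every input and every observable of norm at most one.

**Assumption 3.1.** The generators and their positions are known. The rates lie in $\mathcal X=\{x\ge0:\|x\|_1\le b\}$ for a known $b>0$. We write $\Gamma=e^{2b}$.

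**Assumption 3.2.** Inserted Paulis are noiseless and change neither the gates nor the rates.

**Assumption 3.3.** State preparation and measurement are noiseless, including those in the Bell basis across two registers.

**Assumption 3.4.** Two $n$-qubit registers can run the circuit with the same gates and rates, so that $\Phi_\lambda^W\otimes\Phi_\lambda^{W'}$ is available.

Assumptions 3.1–3.3 parallel those of [1]. The second register and the Bell operations are additional resources. The rates may depend in any way on which circuit is being run.

### 3.2 Objective, Gradient and its Estimation

#### 3.2.1 The Objective

Let $J(\Phi)$ be the normalized Choi operator, and put $\langle\Phi,\Phi'\rangle=\mathrm{tr}(J(\Phi)J(\Phi'))$. The purity $\langle\Phi,\Phi\rangle$ equals $1$ for a unitary channel. Our objective is

$$F(\sigma)=\frac{\mathbb E_W\langle\Phi^W_{\lambda-\sigma},\Phi^W_{\lambda-\sigma}\rangle}{\Gamma_\sigma},\qquad W\text{ uniform in }\mathcal P^L .\tag{2}$$

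Unlike a twirl, the frame is never undone, so it changes the ideal unitary. It is the same in both arguments, so it does not destroy the signal.

**Theorem 3.1** (Variational principle). *For arbitrary unitaries $U_l$ and any $\lambda\ge0$, the function $F$ is convex on $\{\sigma\ge0\}$, and its minimum is $F(\lambda)=1/\Gamma_\lambda$. For $\sigma\ge0$ the following are equivalent:*

1. *$\sigma$ minimizes $F$.*
2. *$\Phi^W_{\lambda-\sigma}=\Phi^W_0$ for every frame $W$.*
3. *$\Phi^W_\sigma=\Phi^W_\lambda$ for every frame $W$.*

Condition 3 says that devices with rates $\sigma$ and $\lambda$ behave identically in every permitted experiment. Thus $F$ determines everything about the rates that these experiments can reveal.

*Remark 3.2.* The task loss lacks this property. Take one qubit, $U_1=I$, generator $X$, observable $Z$, and examples $(\rho,y)$ with $y=\pm1$ and $\mathrm{tr}(Z\rho)=y/2$. The squared loss is $(1-e^{2(\sigma-\lambda)}/2)^2$, which is minimized at $\sigma=\lambda+\frac12\ln2$.

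*Remark 3.3.* The random frames are needed. There is a one-qubit circuit of three gates, with rates $\lambda,\sigma\ge0$, such that $\Gamma_\sigma=\Gamma_\lambda$ and $\Phi_{\lambda-\sigma}$ is a unitary channel different from $\Phi_0$ (Appendix A.2). Without frames, the ratio in (2) cannot separate this $\sigma$ from $\lambda$.

#### 3.2.2 Estimation from Twin Runs

A *twin run* with frames $(W,W')$ has three steps.

1. For each $i\le n$, prepare qubit $i$ of the two registers in an independent, uniformly random Bell state.
2. Apply $\Phi_\lambda^W\otimes\Phi_\lambda^{W'}$.
3. Measure each pair in the Bell basis. Output $o=1$ if the parity of the number of singlets is unchanged, and $o=-1$ otherwise.

---

**Algorithm 1** Gradient estimator at $\sigma$

1. Draw $j\in[m]$ and $W\in\mathcal P^L$ uniformly.
2. For each $k$, draw $\beta_k\sim\mathrm{Bernoulli}\big((1-e^{-4\sigma_k})/2\big)$.
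3. Obtain $W'$ from $W$ by multiplying in $P_j$ and every $P_k$ with $\beta_k=1$, each at its own position.
4. Make one twin run with $(W,W')$ and let $o$ be its output.
5. Return $g=-2m\,\Gamma_\sigma(-1)^{\sum_k\beta_k}\,o\,e_j$.

---

**Proposition 3.4.** *Under Assumptions 3.1–3.4, a twin run has mean $\langle\Phi_\lambda^W,\Phi_\lambda^{W'}\rangle$. For $\sigma\in\mathcal X$, Algorithm 1 satisfies $\mathbb Eg=\nabla F(\sigma)$ and $\|g\|_2\le2m\Gamma$.*

One register suffices if the device can run the adjoint of $\Phi_\lambda^{W'}$, meaning the reversed circuit with the same Pauli channels. Prepare a random product eigenstate of a uniform $P\in\mathcal P$, apply $\Phi_\lambda^W$ and then this adjoint, and measure $P$. The product of the initial and final eigenvalues has the same law as $o$.

#### 3.2.3 From the Objective to the Diamond Norm

Write $\delta(\sigma)=F(\sigma)/F(\lambda)-1$ for the relative excess. It is an average over $4^{nL}$ frames and, through the Choi operator, over inputs. We need a bound for one particular frame and the worst input. Converting either average directly would cost an exponential factor. The next theorem avoids both losses.

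**Theorem 3.5** (Stability). *For all $\lambda,\sigma\in\mathcal X$,*

$$\mathrm{err}(\sigma)^2\le32(1+2b)\,s^2mL^3\,\Gamma^2\,\delta(\sigma).$$

*For arbitrary gates, the same bound with $s$ replaced by $1$ holds for $\|J(\Phi_{\lambda-\sigma})-J(\Phi_0)\|_1^2$.*

The proof propagates the residual $\lambda-\sigma$ through the circuit in two ways. Exact propagation gives a matrix of rank at most $m$. Frame-averaged propagation gives a diagonal matrix. When $\delta$ is small the two are close, so both are close to a *sparse* diagonal matrix. These sparse matrices express the residual as a telescoping sum plus a small error.

### 3.3 Optimization and Convergence

---

**Algorithm 2** Learning the inverse noise

Set $\sigma_1=0$. For $r=1,\dots,T$, obtain $g_r$ from Algorithm 1 at $\sigma_r$, and set $\sigma_{r+1}=\Pi_{\mathcal X}(\sigma_r-\eta_rg_r)$. Here $\Pi_{\mathcal X}$ is Euclidean projection.

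---

For a drift budget $V\ge0$, define

$$\eta(T,V)=\frac1{2m\Gamma}\sqrt{\frac{b^2+3bV}T},\qquad \mathcal E(T,V)=64(1+2b)\,s^2m^2L^3\,\Gamma^4\sqrt{\frac{b^2+3bV}T}.$$

Let $K=\frac14\Gamma_\lambda\nabla^2F(\lambda)$. By (5) below, this matrix depends only on the gates and generators.

**Theorem 3.6** (Learning). *Let Assumptions 3.1–3.4 hold.*

*(i) For a fixed circuit and fixed rates, take $\eta_r=\eta(T,0)$ and $\bar\sigma=\frac1T\sum_{r\le T}\sigma_r$. Then $\mathbb E\,\mathrm{err}(\bar\sigma)^2\le\mathcal E(T,0)$. In particular,*

$$T=O\Big(1+\frac{b^2(1+b)^2s^4m^4L^6\,\Gamma^8}{\varepsilon^4}\Big)$$

*twin runs give $\mathrm{err}(\bar\sigma)\le\varepsilon$ with probability at least $0.9$. Each round takes classical time polynomial in $n$, $m$ and $L$.*

*(ii) Let the gates and the rates $\lambda_r\in\mathcal X$ of round $r$ be arbitrary functions of the earlier rounds, with the generators and $s$ fixed. Suppose that $\sum_{r<T}\|\lambda_{r+1}-\lambda_r\|_2\le V$ always holds, and take $\eta_r=\eta(T,V)$. If $\mathrm{err}_r$ denotes the error for the circuit and rates of round $r$, then*

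$$\frac1T\sum_{r=1}^T\mathbb E\,\mathrm{err}_r(\sigma_r)^2\le\mathcal E(T,V).$$

*(iii) For a fixed circuit and fixed rates, suppose $K\succeq\nu I$ with $\nu>0$. Take $\eta_r=(1+2b)\Gamma/(2\nu(r+1))$. Then the rates themselves are recovered:*

$$\mathbb E\|\sigma_{T+1}-\lambda\|_2^2\le\frac{(1+2b)^2m^2\Gamma^4}{\nu^2T}.$$

For constant $s$ and polynomial $m$ and $L$, the cost in (i) is polynomial when $b=O(\log n)$. This is the range of total noise in which PEC itself has polynomial overhead.

*Remark 3.7.* Suppose two registers have the same gates but different fixed rates $\lambda^A,\lambda^B\in\mathcal X$. By Lemma A.1, Algorithm 2 behaves as if both had rates $(\lambda^A+\lambda^B)/2$. With a third such register, one can mitigate $A$ using $\bar\sigma^{AB}+\bar\sigma^{AC}-\bar\sigma^{BC}$, where a negative entry means adding noise. By Proposition A.4 and the triangle inequality for the seminorm $v$ there, the mean-square bound in (i) grows by a factor of at most $9\Gamma^2$.

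We now return to the joint problem of [1]. Let $f(\theta,\rho)$ be the ideal expectation of a $\pm1$-valued observable for a PQC with $d$ angles. For examples $(\rho,y)$ with $y=\pm1$, the noiseless loss is

$$\mathcal L_0(\theta)=\mathbb E\,(y-f(\theta,\rho))^2 .$$

When the noise depends on the angles, each parameter-shifted circuit has its own rates. We therefore keep one inverse model for each shift.

---

**Algorithm 3** Joint training

Choose any $\theta_1\in\mathbb R^d$. Set $\sigma^a_1=0$ for each shift $a\in\{0,\pm\frac\pi2e_1,\dots,\pm\frac\pi2e_d\}$. In round $r=1,\dots,T$:

1. Draw an example $(\rho,y)$. For each $a$, take one PEC shot on a copy of $\rho$, with angles $\theta_r+a$ and inverse rates $\sigma_r^a$. Call the results $z^0$ and $z^{\pm j}$.
2. For each $a$, update $\sigma_r^a$ by one step of Algorithm 2 on the circuit with angles $\theta_r+a$.
3. Set $\theta_{r+1}=\theta_r-\alpha h_r$, where $h_{r,j}=-(y-z^0)(z^{+j}-z^{-j})$.

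---

**Theorem 3.8** (Joint training). *Let Assumptions 3.1–3.4 hold, with $s$ valid for all angles. Suppose the rates in round $r$ are given by a function $\lambda_r:\mathbb R^d\to\mathcal X$ that is $\kappa$-Lipschitz in the Euclidean norms, and that*

$$\sum_{r<T}\sup_\theta\|\lambda_{r+1}(\theta)-\lambda_r(\theta)\|_2\le V_0 .$$

*Put $V=V_0+4\kappa\sqrt d\,\Gamma^2\alpha T$, and use step size $\eta(T,V)$ for the inverse rates. Then*

$$\frac1T\sum_{r=1}^T\mathbb E\|\nabla\mathcal L_0(\theta_r)\|_2^2\le\frac8{\alpha T}+96d^2\Gamma^4\alpha+36d\,\Gamma^2\mathcal E(T,V).$$

*The mitigated circuits $(\theta_r,\sigma_r^0)$ have average mean-square diamond error at most $\mathcal E(T,V)$.*

With $\alpha=T^{-1/2}$, both bounds are $O(T^{-1/4}+\sqrt{V_0/T})$. The hidden factor is polynomial in $d,m,L,s,\kappa$ and $\Gamma$.

## 4 Lower Bounds

Say that a learner *succeeds at accuracy $\varepsilon$* on a family if, for every member, it outputs $\sigma$ with $\mathrm{err}(\sigma)\le\varepsilon$ with probability at least $2/3$. A learner *without quantum memory* repeatedly prepares a state, possibly with ancillas, runs the circuit once and measures everything. It may adapt to earlier outcomes.

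**Theorem 4.1.**

*(i) For $b\ge2$ and $0<\varepsilon\le1/2$, there is a one-qubit family with $L=s=2$ and $m=3$ on which success at accuracy $\varepsilon$ requires $\Omega(\Gamma^4/\varepsilon^4)$ runs. This holds for every learner that sees only the output bits of twin runs, with adaptively chosen frames.*

*(ii) For $b\ge2$, there is a one-qubit family on which every learner needs $\Omega(\Gamma^2)$ uses of the circuit to succeed at accuracy $1/2$.*

*(iii) There is an $n$-qubit family with $L=2$ and $b=m=s=1$, whose last gate is an arbitrary unknown unitary, on which every learner without quantum memory needs $\Omega(2^{n/3})$ runs to succeed at accuracy $1/2$.*

On the family in (iii), Algorithm 2 needs $O(1)$ twin runs.

## 5 Related Work

The trainable inverse model, and its differentiation by Pauli insertion, are taken from [1], which builds on PEC [2, 3]. For Clifford gate sets, the unidentifiable part of Pauli noise is described in [4, 5], and a consistent choice of it suffices for mitigation [5, 6]. Theorems 3.1 and 3.5 give a quantitative counterpart for one fixed circuit that need not be Clifford.

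Layden, Mitchell and Siva [7] characterize non-Clifford gates through dedicated sequences. Learning-based methods [8, 9] train on Clifford variants of the target. Zhang et al. [10] prove that exact agreement on all such variants extends to arbitrary angles, assuming angle-independent noise. We use neither dedicated sequences nor Clifford variants.

The closest in situ result we know is that of Manole et al. [11]. They estimate error rates from bitstrings of random circuits, using either classical simulation or a number of samples exponential in $n$. Xiao et al. [12] learn noise in situ from the syndromes of fault-tolerant Clifford circuits. Bell sampling gives access to the purity of a circuit's output [13]. Virtual distillation [14, 15] uses several copies to approach the dominant eigenvector of a noisy state, which can differ from the ideal state. Our method has no such error floor within its noise model, and it needs the second register only while learning.

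Several tools are borrowed. The orthogonality of Pauli paths under random Paulis is used in [18]. Written in terms of paths, (2) has the form of the interaction screening objective [16] and its exponential-family version [17]. Lemma A.2 is a martingale variance decomposition in the spirit of Gordin [22]. The optimization arguments follow Zinkevich [19] and Ghadimi and Lan [20]. Theorem 4.1(iii) is a reduction to [21], and the one-register measurement is a kind of mirror circuit [23].

## 6 Discussions

Under Assumptions 3.1–3.4, the unitarity of the ideal gates is enough information to learn how to cancel a circuit's Pauli noise. Labels are then needed only to train the angles.

The result has limits. A coherent error becomes part of $U_l$, so the method recovers the unitary that the device actually applies. We do not treat non-Pauli incoherent noise, faults correlated across time, or noisy Bell operations. The polynomial in Theorem 3.6 is large, and we report no numerical experiments. For twin runs at $\varepsilon^{-4}$ scaling, we place the optimal exponent of $\Gamma$ between $4$ and $8$ but do not determine it. Theorem 4.1(iii) does not cover circuits built only from local gates, for which an efficient learner without quantum memory remains an open question.

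# A Appendix

Appendix A.1 introduces Pauli paths, and A.2 treats the objective and its gradient. We prove stability in A.3, convergence in A.4 and the lower bounds in A.5.

## A.1 Preliminary

The transfer matrix of a Hermiticity-preserving map is $\Phi(Q,P)=\mathrm{tr}(Q\Phi(P))/N$. It is real and satisfies

$$|\Phi(Q,P)|\le\|\Phi\|_\diamond,\qquad\langle\Phi,\Phi'\rangle=N^{-2}\sum_{P,Q}\Phi(Q,P)\Phi'(Q,P).\tag{3}$$

Let $\chi_P(Q)=1$ if $P$ and $Q$ commute, and $-1$ otherwise. The functions $\chi_P$ are orthonormal under the uniform distribution on $\mathcal P$. The transfer matrix of $\mathrm{Ad}_P$ is diagonal with entries $\chi_P(Q)$.

Let $R_l$ be the transfer matrix of $\mathrm{Ad}_{U_l}$. It is orthogonal, so its entrywise square is doubly stochastic. The *Pauli path* $\gamma=(\gamma_0,\dots,\gamma_L)$ is the Markov chain with $\gamma_0$ uniform on $\mathcal P$ and

$$\Pr[\gamma_l=Q\mid\gamma_{l-1}=P]=R_l(Q,P)^2 .$$

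Every $\gamma_l$ is uniform, whatever the gates are. For $k\in\mathcal K_l$, write $\chi_k=\chi_{P_k}(\gamma_l)$. Define

$$S_t=\sum_kt_k\chi_k,\qquad\tau(t)=\sum_kt_k,\qquad v(t)=(\mathbb ES_t^2)^{1/2}.$$

Since $P_k\ne I$, we have $\mathbb ES_t=0$. The function $v$ is a seminorm.

**Lemma A.1.** *For $t,t'\in\mathbb R^m$ and any frame $\Delta$,*

$$\mathbb E_W\langle\Phi_t^W,\Phi_{t'}^{\Delta W}\rangle=\mathbb E_\gamma\Big[e^{S_{t+t'}-\tau(t+t')}\prod_{l=1}^L\chi_{\Delta_l}(\gamma_l)\Big].\tag{4}$$

*Proof.* Multiplying the transfer matrices in (1) gives

$$\Phi_t^W(\gamma_L,\gamma_0)=\sum_{\gamma_1,\dots,\gamma_{L-1}}e^{S_t(\gamma)-\tau(t)}\prod_{l=1}^L\chi_{W_l}(\gamma_l)R_l(\gamma_l,\gamma_{l-1}).$$

By (3), the inner product is a sum over pairs of paths with equal endpoints. Since $\mathbb E_{W_l}\chi_{W_l}(\gamma_l)\chi_{W_l}(\gamma'_l)=\mathbf 1[\gamma_l=\gamma_l']$, only equal paths survive the average. The remaining weight $N^{-2}\prod_lR_l(\gamma_l,\gamma_{l-1})^2$ is the probability of $\gamma$. $\square$

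## A.2 Objective and Gradient

*Proof of Theorem 3.1.* Put $t=\lambda-\sigma$. Lemma A.1 gives

$$F(\sigma)=\Gamma_\lambda^{-1}\,\mathbb E\,e^{2S_t},\qquad\delta(\sigma)=\mathbb E\big[e^{2S_t}-1-2S_t\big].\tag{5}$$

The first expression is convex in $\sigma$. The second is nonnegative, and vanishes exactly when $S_t=0$ almost surely. This gives the minimum value and characterizes condition 1.

For any $x,x'\in\mathbb R^m$, expanding by (4) gives

$$\mathbb E_W\langle\Phi_x^W-\Phi_{x'}^W,\Phi_x^W-\Phi_{x'}^W\rangle=\mathbb E\big(e^{S_x-\tau(x)}-e^{S_{x'}-\tau(x')}\big)^2 .$$

Hence conditions 2 and 3 are each equivalent to $S_t=\tau(t)$ almost surely. If this holds, taking expectations gives $\tau(t)=0$, and so $S_t=0$. Conversely, suppose $S_t=0$ almost surely. The all-identity path has positive probability and has $S_t=\tau(t)$, so again $\tau(t)=0$. $\square$

*Proof of Remark 3.3.* With generators $X,Y,Z$, the map $\Lambda_l(t)$ acts on Bloch vectors as

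$$\mathrm{diag}\big(e^{-2(t_Y+t_Z)},e^{-2(t_X+t_Z)},e^{-2(t_X+t_Y)}\big).$$

Every positive diagonal matrix arises from some real $t$. Choose noncommuting positive definite real $3\times3$ matrices $M_1,M_2$. Polar decomposition gives a positive definite $M_3$ such that $O=M_3M_2M_1$ is a rotation. We have $O\ne I$, because $M_2M_1$ is not symmetric.

Write $M_l=Q_l^{\mathsf T}B_lQ_l$ with $Q_l\in SO(3)$ and $B_l$ diagonal, and set $Q_0=I$. Let $U_l$ have Bloch rotation $Q_lQ_{l-1}^{\mathsf T}$, and choose $t$ so that $\Lambda_l(t)$ acts as $B_l$. Then $\Phi_0$ acts as $Q_3$ and $\Phi_t$ acts as $Q_3O$. Taking determinants gives $\tau(t)=0$. Let $\lambda$ and $\sigma$ be the positive and negative parts of $t$. $\square$

*Proof of Proposition 3.4.* The swap of the two registers is $\mathbb S=N^{-1}\sum_PP\otimes P$. Products of Bell states form an eigenbasis of $\mathbb S$, with a factor $-1$ in the eigenvalue for each singlet. The input state, weighted by its eigenvalue, therefore averages to $\mathbb S/N^2$. Hence

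$$\mathbb Eo=N^{-2}\,\mathrm{tr}\big[\mathbb S\,(\Phi_\lambda^W\otimes\Phi_\lambda^{W'})(\mathbb S)\big]=\langle\Phi_\lambda^W,\Phi_\lambda^{W'}\rangle,$$

where the last step is (3). In Algorithm 1, Lemma A.1 gives

$$\mathbb E[o\mid j,\beta]=\Gamma_\lambda^{-1}\,\mathbb E_\gamma\Big[e^{2S_\lambda}\chi_j\prod_k\chi_k^{\beta_k}\Big].$$

For $\chi=\pm1$, direct evaluation gives $e^{2\sigma_k}\mathbb E(-\chi)^{\beta_k}=e^{-2\sigma_k\chi}$. Consequently

$$\mathbb Eg_j=-2\Gamma_\lambda^{-1}\,\mathbb E_\gamma\big[\chi_je^{2S_{\lambda-\sigma}}\big]=\partial_jF(\sigma).$$

The norm bound follows from $\Gamma_\sigma\le\Gamma$. $\square$

## A.3 Stability

Fix $t\in\mathbb R^m$ and write $v=v(t)$. We may delete initial and final layers with $\mathcal K_l=\emptyset$. This changes neither the law of $S_t$ nor the norms to be bounded. After this deletion, $U_2,\dots,U_L$ have spread at most $s$.

For a real symmetric matrix $A$ indexed by $\mathcal P$, define a map and a function:

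$$\Psi[A](\rho)=\sum_{P,Q}A(P,Q)\,P\rho Q,\qquad\widehat A=\sum_PA(P,P)\chi_P .$$

We use three facts.

* **(a)** $\mathrm{Ad}_{U_l}\circ\Psi[A]=\Psi[R_lAR_l^{\mathsf T}]\circ\mathrm{Ad}_{U_l}$. This follows by expanding $U_lPU_l^\dagger$ in Paulis.
* **(b)** The transfer matrix of $\Psi[A]$ has diagonal $\widehat A$, because $\mathrm{tr}(Q'PQ'Q)/N=\chi_P(Q')\mathbf 1[P=Q]$.
* **(c)** If $A$ is diagonal, so is the transfer matrix of $\Psi[A]$. In that case $\Psi[A]$ commutes with every $\Lambda_l(\cdot)$, and $\mathbb E\widehat A(\gamma_l)^2=\|A\|_F^2$.

Let $H_l$ be the diagonal matrix with entry $t_k$ at $P_k$ for $k\in\mathcal K_l$, and zeros elsewhere. Starting from $A_0=D_0=0$, define

$$A_l=R_lA_{l-1}R_l^{\mathsf T}+H_l,\qquad D_l=R_lD_{l-1}R_l^{\mathsf T}-O_l+H_l,$$

where $O_l$ is the off-diagonal part of $R_lD_{l-1}R_l^{\mathsf T}$. Each $A_l$ has rank at most $m$, each $D_l$ is diagonal, and $O_1=0$.

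**Lemma A.2.** $\displaystyle v^2=\|D_L\|_F^2+\sum_{l=2}^L\|O_l\|_F^2$.

*Proof.* The marginals of $\gamma$ are uniform, so $\Pr[\gamma_{l-1}=P\mid\gamma_l=Q]=R_l(Q,P)^2$. For diagonal $D$ it follows that

$$\mathbb E[\widehat D(\gamma_{l-1})\mid\gamma_l=Q]=\sum_PR_l(Q,P)^2\widehat D(P).$$

By (c), the right side is the $(Q,Q)$ transfer entry of $\mathrm{Ad}_{U_l}\circ\Psi[D]\circ\mathrm{Ad}_{U_l}^{-1}$. By (a) and (b), it equals $\widehat{R_lDR_l^{\mathsf T}}(Q)$.

Let $S^{(l)}=\sum_{i\le l}\widehat H_i(\gamma_i)$, so that $S^{(L)}=S_t$. The Markov property and induction on $l$ give

$$\mathbb E[S^{(l-1)}\mid\gamma_l]=(\widehat D_l-\widehat H_l)(\gamma_l),\qquad\mathbb E[S^{(l)}\mid\gamma_l]=\widehat D_l(\gamma_l).$$

By orthonormality of the $\chi_P$,

$$\mathbb E(S^{(l)})^2-\mathbb E(S^{(l-1)})^2=2\,\mathrm{tr}\big((D_l-H_l)H_l\big)+\|H_l\|_F^2=\|D_l\|_F^2-\|D_l-H_l\|_F^2 .$$

The matrix $D_l-H_l$ is the diagonal part of $R_lD_{l-1}R_l^{\mathsf T}$. Therefore $\|D_l-H_l\|_F^2=\|D_{l-1}\|_F^2-\|O_l\|_F^2$. Substituting and summing over $l$ proves the lemma. $\square$

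**Lemma A.3.** *We have $|\tau(t)|\le\sqrt{mL}\,v$. Moreover, there are diagonal matrices $C_0,\dots,C_L$, each with at most $m$ nonzero entries and with $C_0=C_L=0$, such that*

$$H_l=C_l-R_lC_{l-1}R_l^{\mathsf T}+E_l,\qquad\|E_l\|_F\le4\sqrt L\,v .\tag{6}$$

*Each $E_l$ has rank at most $3m$ and at most $3ms^2$ nonzero entries.*

*Proof.* The recursions give $A_l-D_l=R_l(A_{l-1}-D_{l-1})R_l^{\mathsf T}+O_l$. By Lemma A.2 and Cauchy–Schwarz,

$$\|A_l-D_l\|_F\le\sum_{i=2}^L\|O_i\|_F\le\sqrt L\,v,\qquad\|A_L\|_F\le\|D_L\|_F+\sum_{i=2}^L\|O_i\|_F\le\sqrt L\,v .$$

Since $\tau(t)=\mathrm{tr}A_L$ and $A_L$ has rank at most $m$, the first claim follows.

For $0<l<L$, let $C_l$ keep the $m$ entries of $D_l$ of largest modulus, or all of them if there are fewer. By the Eckart–Young theorem, $C_l$ is a best Frobenius approximation to $D_l$ among *all* matrices of rank at most $m$. Since $A_l$ is such a matrix, $\|D_l-C_l\|_F\le\|D_l-A_l\|_F$. Thus

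$$\|A_l-C_l\|_F\le2\sqrt L\,v .$$

This inequality also holds at $l=0$ and $l=L$. The matrix $E_l$ defined by (6) equals

$$(A_l-C_l)-R_l(A_{l-1}-C_{l-1})R_l^{\mathsf T},$$

which gives its norm bound.

Finally, $E_l=H_l-C_l+R_lC_{l-1}R_l^{\mathsf T}$. The first two terms are diagonal, with at most $m$ nonzero entries each. The third vanishes for $l=1$. For $l\ge2$ it is a linear combination of at most $m$ outer products of columns of $R_l$, and each column has at most $s$ nonzero entries. This gives the rank and sparsity bounds. $\square$

**Proposition A.4.** *Let $t^-$ be the negative part of $t\in\mathbb R^m$. Then*

$$\|\Phi_t-\Phi_0\|_\diamond\le8s\,e^{2\|t^-\|_1}\sqrt{mL^3}\;v(t).$$

*The same bound without the factor $s$ holds for $\|J(\Phi_t)-J(\Phi_0)\|_1$.*

*Proof.* Fix $u\in[0,1]$. Let $\mathcal Y_l(A)$ be the composition $\Phi_{ut}$ with $\Psi[A]$ inserted immediately after $\mathrm{Ad}_{U_l}$. It is linear in $A$. The product rule gives

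$$\frac{d}{du}\Phi_{ut}=\sum_{l=1}^L\mathcal Y_l(H_l)-\tau(t)\Phi_{ut}.$$

By (c), the map $\Psi[C_{l-1}]$ commutes with $\Lambda_{l-1}(ut)$. Moving it next through $\mathrm{Ad}_{U_l}$ by (a) gives

$$\mathcal Y_{l-1}(C_{l-1})=\mathcal Y_l(R_lC_{l-1}R_l^{\mathsf T}),\qquad 2\le l\le L .$$

Substitute (6). Since $C_0=C_L=0$, all terms containing a $C_l$ cancel, leaving

$$\frac{d}{du}\Phi_{ut}=\sum_{l=1}^L\mathcal Y_l(E_l)-\tau(t)\Phi_{ut}.\tag{7}$$

Each noise factor has the form

$$e^{x(\mathrm{Ad}_P-\mathrm{id})}=\tfrac{1+e^{-2x}}2\,\mathrm{id}+\tfrac{1-e^{-2x}}2\,\mathrm{Ad}_P .$$

Its coefficients have absolute sum $\max\{1,e^{-2x}\}$. All the noise factors together therefore contribute at most $e^{2\|t^-\|_1}$ to the norm of each term in (7).

The map $\rho\mapsto P\rho Q$ has diamond norm $1$. By Lemma A.3,

$$\|\Psi[E_l]\|_\diamond\le\sum_{P,Q}|E_l(P,Q)|\le s\sqrt{3m}\,\|E_l\|_F\le4\sqrt3\,s\sqrt{mL}\,v .$$

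So (7) has diamond norm at most $e^{2\|t^-\|_1}(4\sqrt3\,sL+1)\sqrt{mL}\,v$. Integrating over $u$ and using $4\sqrt3+1<8$ proves the first bound.

For the second, note that $J(\Psi[E_l])$ has matrix $E_l$ in the orthonormal basis obtained by applying Paulis to one half of a maximally entangled state. By the rank bound, its trace norm is at most $\sqrt{3m}\,\|E_l\|_F$. Composition with a unitary channel on either side preserves the Choi trace norm. Expanding the noise factors as above gives the same estimate without $s$. $\square$

*Proof of Theorem 3.5.* For all real $x$,

$$e^x-1-x\ge\frac{x^2}{2+|x|}.$$

For $x\ge0$ this follows from the power series. For $x=-w<0$ it is equivalent to $(2+w)e^{-w}-2+w\ge0$. That expression vanishes at $w=0$ and has derivative $1-(1+w)e^{-w}\ge0$.

For $t=\lambda-\sigma$ we have $|2S_t|\le4b$. Hence (5) gives

$$v(t)^2\le\tfrac12(1+2b)\,\delta(\sigma).\tag{8}$$

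Also $\|t^-\|_1\le\|\sigma\|_1\le b$. Squaring the bounds in Proposition A.4 completes the proof. $\square$

## A.4 Convergence

*Proof of Theorem 3.6.* Put $G=2m\Gamma$. We start with (ii), and write $F_r,\delta_r$ for the objective and excess of round $r$. Projection onto $\mathcal X$ does not increase the distance to $\lambda_r$, so

$$2\eta\,g_r^{\mathsf T}(\sigma_r-\lambda_r)\le\|\sigma_r-\lambda_r\|_2^2-\|\sigma_{r+1}-\lambda_r\|_2^2+\eta^2G^2 .\tag{9}$$

The diameter of $\mathcal X$ is at most $\sqrt2\,b$. Therefore

$$\|\sigma_{r+1}-\lambda_{r+1}\|_2^2-\|\sigma_{r+1}-\lambda_r\|_2^2\le3b\|\lambda_{r+1}-\lambda_r\|_2 .$$

Since $\|\sigma_1-\lambda_1\|_2\le b$, the right sides of (9) sum to at most $b^2+3bV+T\eta^2G^2$.

Given the past, $F_r$, $\sigma_r$ and $\lambda_r$ are fixed, and $g_r$ has mean $\nabla F_r(\sigma_r)$. By convexity,

$$\nabla F_r(\sigma_r)^{\mathsf T}(\sigma_r-\lambda_r)\ge F_r(\sigma_r)-F_r(\lambda_r)\ge\delta_r(\sigma_r)/\Gamma .\tag{10}$$

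With $\eta=\eta(T,V)$ we obtain

$$\frac1T\sum_r\mathbb E\,\delta_r(\sigma_r)\le2m\Gamma^2\sqrt{\frac{b^2+3bV}T}.$$

Theorem 3.5 now gives (ii).

For (i), take $V=0$ and use the convexity of $\delta$ before applying Theorem 3.5. Markov's inequality gives the probability bound. A round consists of sampling and multiplying Pauli strings and one projection onto a simplex, all of which take polynomial time.

For (iii), equation (5) gives $K_{jk}=\mathbb E\chi_j\chi_k$, so $v(t)^2=t^{\mathsf T}Kt$. By (8), the right side of (10) is at least $\mu\|\sigma_r-\lambda\|_2^2$, where $\mu=2\nu/((1+2b)\Gamma)$. Let $a_r=\mathbb E\|\sigma_r-\lambda\|_2^2$. Using (9) with $\eta_r=1/(\mu(r+1))$,

$$a_{r+1}\le\frac{r-1}{r+1}\,a_r+\frac{G^2}{\mu^2(r+1)^2}.$$

Induction gives $a_{r+1}\le G^2/(\mu^2(r+1))$ for all $r\ge1$, which implies the claim. $\square$

*Proof of Theorem 3.8.* Each PEC shot has modulus at most $\Gamma$, so $\|h_r\|_2\le4\sqrt d\,\Gamma^2$. For each shift $a$, the sequence $\lambda_r(\theta_r+a)$ therefore has total variation at most $V$. The proof of Theorem 3.6(ii) applies to each shift, with the past taken to be the whole history of Algorithm 3. So the diamond errors $\epsilon_r^0$ and $\epsilon_r^{\pm j}$ each have average mean square at most $\mathcal E(T,V)$. This proves the last assertion.

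The parameter-shift rule gives $\partial_jf=(f^{+j}-f^{-j})/2$, where $f^{\pm j}=f(\theta\pm\frac\pi2e_j,\rho)$. Thus

$$\partial_j\mathcal L_0=-\mathbb E\,(y-f)(f^{+j}-f^{-j}).$$

The rule also bounds all first and second partial derivatives of $f$ by $1$. Every Hessian entry of $\mathcal L_0$ is then at most $6$ in modulus, so $\nabla\mathcal L_0$ is $6d$-Lipschitz.

Let $\zeta_r=\mathbb E[h_r\mid\text{past}]-\nabla\mathcal L_0(\theta_r)$. Given the past and the example, the PEC shots are independent. Their means differ from the ideal values by at most the corresponding diamond errors. Using $|y-z^0|\le2\Gamma$ and $|f^{+j}-f^{-j}|\le2$, we get

$$|\zeta_{r,j}|\le2\Gamma(\epsilon_r^{+j}+\epsilon_r^{-j}+\epsilon_r^0),\qquad\text{so}\qquad\frac1T\sum_r\mathbb E\|\zeta_r\|_2^2\le36d\,\Gamma^2\mathcal E(T,V).$$

Smoothness and the inequality $x^{\mathsf T}(x+\zeta)\ge\frac12\|x\|_2^2-\frac12\|\zeta\|_2^2$ give

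$$\mathbb E\mathcal L_0(\theta_{r+1})\le\mathbb E\mathcal L_0(\theta_r)-\tfrac\alpha2\mathbb E\|\nabla\mathcal L_0(\theta_r)\|_2^2+\tfrac\alpha2\mathbb E\|\zeta_r\|_2^2+48d^2\Gamma^4\alpha^2 .$$

Sum over $r$, use $0\le\mathcal L_0\le4$, and divide by $\alpha T/2$. $\square$

## A.5 Lower Bounds

We use a standard testing bound. If two $\pm1$ variables have means in $[-\frac12,\frac12]$ that differ by at most $\xi$, their Kullback–Leibler divergence is at most $4\xi^2/3$. By the chain rule and Pinsker's inequality, distinguishing two hypotheses with probability $2/3$ takes at least $1/(6\xi^2)$ such observations, even if they are chosen adaptively.

*Proof of Theorem 4.1(i).* Let $U_1=I$ and $U_2=e^{-i\theta X/2}$ with $\sin\theta=2\varepsilon$. Layer 1 has generators $X$ and $Z$, and layer 2 has generator $Z$. The rate of $X$ is $b-1$. The two $Z$ rates are $(1,0)$ under hypothesis A and $(0,1)$ under hypothesis B.

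Put $q=e^{-2(b-1)}$. Each entry of $\Phi^W_\lambda$ comes from a single path, and its sign is the same under both hypotheses. The moduli of the entries that can be nonzero are:

| Input → output | A | B |
|---|---|---|
| $I\to I$ | $1$ | $1$ |
| $X\to X$ | $e^{-2}$ | $e^{-2}$ |
| $Y\to Y$ | $qe^{-2}\cos\theta$ | $qe^{-2}\cos\theta$ |
| $Z\to Z$ | $q\cos\theta$ | $q\cos\theta$ |
| $Y\to Z$ | $qe^{-2}\sin\theta$ | $q\sin\theta$ |
| $Z\to Y$ | $q\sin\theta$ | $qe^{-2}\sin\theta$ |

By (3), every twin run has mean of modulus at most $(1+e^{-4}+2q^2)/4<1/2$. The means under A and B differ by at most

$$\xi=\tfrac12q^2\sin^2\theta=2e^4\varepsilon^2\Gamma^{-2}.$$

No $\sigma$ has error at most $\varepsilon$ under both hypotheses. Indeed, if the mitigated $Y\to Z$ entry is $x$ under A, then it is $e^2x$ under B, while its ideal value is $2\varepsilon$. By (3), success under both would put $x$ and $e^2x$ in $[\varepsilon,3\varepsilon]$, which is impossible. A successful learner thus distinguishes A from B, and needs $\Omega(\xi^{-2})$ runs. $\square$

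*Proof of Theorem 4.1(ii).* Take $L=1$, $U_1=I$, generator $Z$ and $\lambda\in\{b-1,b\}$. Here $\mathrm{err}(\sigma)=|e^{2(\sigma-\lambda)}-1|$, so accuracy $1/2$ determines $\lambda$. Each use of the circuit can be simulated from one independent $\pm1$ coin of mean $e^{-2\lambda}$, which decides whether $Z$ is applied. The two means are below $1/2$ and differ by at most $e^2/\Gamma$. The testing bound applies. $\square$

*Proof of Theorem 4.1(iii).* We use the following result of Chen, Cotler, Huang and Li [21, Theorem 7.9]. An algorithm without quantum memory, even with ancillas, needs $\Omega(2^{n/3})$ experiments to distinguish, with probability at least $2/3$, the completely depolarizing channel from conjugation by a fixed Haar-random unitary.

Let $U_1=I$, followed by a single generator, $Z$ on the first qubit, with rate $\lambda\in\{0,1\}$. Let $U_2$ be arbitrary and $\mathcal K_2=\emptyset$. Again $\mathrm{err}(\sigma)=|e^{2(\sigma-\lambda)}-1|$, so a successful learner determines $\lambda$ with probability at least $2/3$.

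Given an unknown channel $\mathcal C$, draw $\lambda\in\{0,1\}$ uniformly and simulate the learner with $\mathcal C$ in place of $\mathrm{Ad}_{U_2}$. The simulation uses no quantum memory. If $\mathcal C$ is unitary, the learner identifies $\lambda$ with probability at least $2/3$. If $\mathcal C$ is completely depolarizing, its observations are independent of $\lambda$, so it does so with probability at most $1/2$. A constant number of independent repetitions distinguishes the two cases. The learner must therefore use $\Omega(2^{n/3})$ runs. $\square$
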